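# Two-sided iteration bounds for the BFBt preconditioner on Marker-and-Cell Stokes–Darcy model problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case number of Krylov iterations when the nested Schur complement of a Marker-and-Cell Stokes–Darcy system is replaced by its BFBt approximation. The domain consists of two stacked squares with impermeable sides, the other blocks are inverted exactly, and arithmetic is exact. Let $h$, $\nu$ and $\kappa$ be the mesh size, viscosity and hydraulic constant. At a fixed tolerance the count has three regimes as $\nu\kappa$ decreases: $h^{-1/3}$, then $(\nu\kappa)^{-1/4}$, then $h^{-2/3}$ times the square root of a logarithm, capped at $h^{-1}$. For conjugate gradients on a symmetric scheme with no-slip walls, our upper and lower bounds agree up to absolute constants. For GMRES on the nonsymmetric scheme with free-slip sides, they agree up to a logarithmic factor, which disappears for polynomially small tolerances. In the latter setting we also analyze Greif's simplified BFBt formula, which obeys a better law than the formula it approximates.

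*Keywords:* double saddle-point system; BFBt; GMRES; conjugate gradients; lower bounds; Stokes–Darcy equations

## 1. Introduction

The Marker-and-Cell (MAC) scheme for the Stokes–Darcy equations leads to a matrix $\mathcal K$, which we precondition by a block-triangular matrix:

$$
\mathcal K=\begin{bmatrix}A&B^T&0\\B&-D&C^T\\0&C&0\end{bmatrix},\qquad
\widehat{\mathcal M}_{LT}=\begin{bmatrix}A&0&0\\B&-S_1&0\\0&C&\widehat S_2\end{bmatrix}.
$$

Here $A$ is the Darcy operator, $D$ the viscous operator, $B$ the interface coupling and $-C$ the divergence. The first Schur complement is $S_1=D+BA^{-1}B^T$, and $\widehat S_2$ approximates $S_2=CS_1^{-1}C^T$. Greif [9] adapted Elman's BFBt method [6] by taking

$$
\widehat S_2^{-1}=(CC^T)^{-1}CS_1C^T(CC^T)^{-1}. \tag{1.1}
$$

For computations he simplified this to

$$
\widehat S_2^{-1}=\nu I+\frac1{3h^2\kappa}(CC^T)^{-1}I_\Gamma(CC^T)^{-1}, \tag{1.2}
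$$

where $I_\Gamma$ selects the cells next to the interface. The iteration counts reported in [9] grow slowly under refinement, and more visibly when $\kappa$ is small. We ask what law governs the cost of these two approximations, and how much is lost in passing from (1.1) to (1.2).

Earlier work gives partial spectral information. For symmetric problems the eigenvalues produced by BFBt are at least 1 [6, 9]. Rudi, Stadler and Ghattas [12] prove spectral equivalence for the continuous Stokes operator with free-slip conditions. Dirichlet conditions cause a mesh dependence [6], for which Elman and Tuminaro [7] propose boundary modifications. Braess and Peisker [4] study a related boundary effect for the biharmonic equation, and the low-rank boundary structure of the MAC Schur complement is discussed in [11]. Other Stokes–Darcy preconditioners are analyzed in [3, 5, 10]. We know of no two-sided iteration bounds for (1.1) or (1.2) on these problems. One difficulty is that the symmetric part of $S_1$ can be indefinite [5, Remark 7].

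Let $e^{-L}$ be the tolerance, and put $N=1/h$ and $b=h^2/(\nu\kappa)$. The answers for (1.1) and (1.2) are, respectively,

$$
\begin{aligned}
\Phi_1(L)&=\min\Big\{N,\ N^{1/3}L^{2/3}+N^{2/3}L^{1/3}\log^{1/2}\!\big(1+\sqrt b\,(L/N)^{1/3}\big)\Big\},\\
\Phi_0(L)&=\min\Big\{N,\ L+N^{1/3}L^{2/3}\log^{2/3}\!\big(1+\sqrt b\big)\Big\}.
\end{aligned}
$$

For fixed $L$, and until the cap $1/h$ is reached, their orders are as follows.

| Range | $\Phi_1$ | Range | $\Phi_0$ |
|---|---|---|---|
| $\nu\kappa\ge h^{4/3}$ | $h^{-1/3}$ | $\nu\kappa\ge h$ | $1$ |
| $h^{8/3}\le\nu\kappa\le h^{4/3}$ | $(\nu\kappa)^{-1/4}$ | $h^2\le\nu\kappa\le h$ | $(h/\nu\kappa)^{1/3}$ |
| $\nu\kappa\le h^{8/3}$ | $h^{-2/3}\log^{1/2}(2h^{8/3}/\nu\kappa)$ | $\nu\kappa\le h^2$ | $h^{-1/3}\log^{2/3}(2h^2/\nu\kappa)$ |

We prove these laws for sufficiently fine meshes on two stacked unit squares, in two settings.

- For the nonsymmetric scheme of [9, 10, 14] with impermeable free-slip sides, the worst-case GMRES count lies between constant multiples of $\Phi_\sigma(L)$ and $\Phi_\sigma(L+\log\Lambda)$. Here $\sigma\in\{0,1\}$ and $\Lambda=N+\nu^{-1}+\kappa^{-1}$ (Theorem 3.3).
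- For the symmetric stress-form scheme with no-slip walls, conjugate gradients on $S_2$ with (1.1) needs $\Theta(\Phi_1(L))$ steps in the worst case. The same proof gives $\Theta(h^{-1/3})$ steps, at a fixed tolerance, for Elman's original preconditioner on the MAC Dirichlet Stokes problem in a square (Theorem 4.1).

In the first setting the spectrum for (1.1) extends from 1 to at least order $h^{-1}+(\nu\kappa)^{-1}$, so the usual square-root estimate gives the wrong exponent in both parameters. The exponent $2/3$ comes from an interaction between two families of eigenvalues, one due to the wall and one to the interface.

In Section 2 we study polynomial approximation on such pairs of families. Section 3 contains the eigenvalue analysis and the GMRES bounds, Section 4 treats no-slip side walls, and Section 5 records what remains open.

## 2. Two families of outlying eigenvalues

Fix $\sigma\in\{0,1\}$, $b\ge0$, $L\ge2$ and $c_0\ge2$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $c_0$ in this section, and are absolute afterwards. Define $K$, $a$, $L'$ and $K'$ by

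$$
K^{2+\sigma}=L^2N^\sigma,\qquad a=(K/L)^2=(N/K)^\sigma,
$$

$$
L'=K\log\big(1+\sqrt{b/a}\big),\qquad K'^{\,3+\sigma}=L'^{\,2}N^{1+\sigma}.
$$

Then $\Phi_\sigma(L)=\min\{N,K+K'\}$, and $\Phi_\sigma(L)\le\Phi_\sigma(tL)\le t\,\Phi_\sigma(L)$ for $t\ge1$. If $L\le N$ then $L\le K\le N$, and otherwise $K>N$. We always have $L'\le L\sqrt b$, and $L'\asymp L\sqrt b$ when $b\lesssim a$.

### 2.1 An upper bound

Placing roots at large eigenvalues is a classical device [1]; see [2, 15] for asymptotic and power-law versions. With two families we must also control the growth, on the second family, of the polynomial used for the first.

**Theorem 2.1.** *Suppose $K+K'\le N$. Let $\Sigma$ be a finite multiset in the half-plane $\operatorname{Re}\mu\ge1/c_0$ such that, for all $x\ge c_0$,*

$$
\begin{aligned}
\#\{\operatorname{Re}\mu>x\}&\le c_0\big(1+\sigma N/x+N(b/x)^{1/(1+\sigma)}\big),\\
\#\{x<\operatorname{Re}\mu<b/c_0\}&\le c_0(1+\sigma N/x).
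\end{aligned}\tag{2.1}
$$

*Then there are a polynomial $P$ of degree $O(K+K')$ with $P(0)=1$, and a union $J\subset[1/c_0,\infty)$ of at most two intervals of length at least 1, with these properties:*

- *$|P(x)|\le(ec_0x)^{-L}$ on $J$;*
- *the members of $\Sigma$ with real part outside $J$ are roots of $P$, counting multiplicity.*

*Proof.* For $0<x_0\le x_1$, put $n=\lceil\sqrt{ex_1/x_0}\,\rceil$ and define a polynomial of degree $n-1$ by

$$
F_{x_0,x_1}(x_1\sin^2\vartheta)=\Big(\frac{\sin n\vartheta}{n\sin\vartheta}\Big)^2.
$$

It equals 1 at the origin and lies between $0$ and $\min\{1,x_0/(ex)\}$ on $(0,x_1]$. We also use that $|1-x/\mu|\le1$ for $0\le x\le\operatorname{Re}\mu$.

*The case $b\le2c_0^2a$.* Put $x_1=c_0(K+K')^2/L^2$. Then $x_1\ge c_0a$. If $b>0$, we also have $x_1\gtrsim b(K'/L')^2=b(N/K')^{1+\sigma}$. By (2.1), only $O(K+K')$ members have real part above $x_1$. Take

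$$
J=[1/c_0,x_1],\qquad P=F_{1/c_0,x_1}^{\lceil L\rceil}\prod_{\operatorname{Re}\mu>x_1}(1-x/\mu).
$$

*The case $b>2c_0^2a$.* Put $a_1=c_0a$, $b_1=b/c_0$ and $b_2=2b_1(K'/L')^2$. Since $K'\le N$, we have $b_2\ge2b_1$. Let

$$
P_1=F_{1/c_0,a_1}^{\lceil L\rceil}\prod_{a_1<\operatorname{Re}\mu<b_1}(1-x/\mu).
$$

The polynomial $(ec_0x)^{\lceil L\rceil}P_1$ has degree $d\lesssim K$ and is bounded by 1 on $[0,a_1]$. By the extremal property of Chebyshev polynomials, it is bounded by $(4x/a_1)^d$ for $x\ge a_1$.

With $d'=\lceil d\log(4b_1/a_1)\rceil\lesssim L'$, we have $F_{b_1,b_2}^{d'}\le(a_1/4x)^d$ on $[b_1,b_2]$. Take

$$
J=[1/c_0,a_1]\cup[b_1,b_2],\qquad P=P_1F_{b_1,b_2}^{d'}\prod_{\operatorname{Re}\mu>b_2}(1-x/\mu).
$$

The middle factor has degree $O(K')$, and the last has degree $O(K+K')$ by (2.1). ∎

### 2.2 A lower bound

For distinct positive nodes $x_i$, put $\lambda_i=\prod_{j\ne i}|1-x_i/x_j|^{-1}$. Let $\mu_i$ be complex numbers with $|\mu_i|=x_i$. Let $P$ have degree less than the number of nodes, with $P(0)=1$. Lagrange interpolation gives $1\le\sum\lambda_i|P(\mu_i)|$, and hence

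$$
\frac{\sum_i\lambda_i|P(\mu_i)|^2}{\sum_i\lambda_i}\ge\Big(\sum_i\lambda_i\Big)^{-2}. \tag{2.2}
$$

For real nodes this is the argument behind Greenbaum's worst-case formula [8]. It remains to find many nodes for which $\sum\lambda_i$ is small. Call a set *$\eta$-dense* in an interval if it meets every subinterval of the form $[x,e^\eta x]$.

**Theorem 2.2.** *Let $N$ be sufficiently large, $\Sigma\subset(0,\infty)$ finite, and $0<x_*\le c_0$. Suppose that, for every real $j\in[c_0,N/c_0]$, the set $\Sigma$ is $(c_0/j)$-dense in*

$$
\big[x_*,\ x_*\big(1+(N/j)^\sigma/c_0\big)\big] \tag{2.3}
$$

*and in the possibly empty interval*

$$
\big[c_0(1+b),\ b(N/j)^{1+\sigma}/c_0\big]. \tag{2.4}
$$

*Then $\Sigma$ contains $\gtrsim\Phi_\sigma(L)$ nodes with $\sum\lambda_i\le e^L/2$. Density in (2.3) alone gives $\gtrsim\min\{N,K\}$ such nodes.*

*Proof.* We may assume $L\le N$. The letter $c$ denotes sufficiently small constants.

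*Chains.* Call $x_0<\dots<x_n$ an $\ell$-chain if

$$
\frac{x_{i+1}}{x_i}\ge\frac{\ell^2+(i+1)^2}{\ell^2+i^2}\qquad(0\le i<n).
$$

Increasing the consecutive ratios can only increase each $|1-x_i/x_j|$. We may therefore compare with the nodes $\ell^2+i^2$:

$$
\lambda_i\le\prod_{j\ne i}\frac{\ell^2+j^2}{|j^2-i^2|}
\le\frac{\ell\sinh\pi\ell}{\pi}\cdot\frac{2-\delta_{i0}}{\ell^2+i^2}\cdot\frac{n!^2}{(n-i)!\,(n+i)!}.
$$

The last factor is at most $e^{-i^2/(2n)}$, read as 1 when $n=0$. Since $\sum_{i\in\mathbb Z}(\ell^2+i^2)^{-1}=(\pi/\ell)\coth\pi\ell$, we obtain

$$
\sum_i\lambda_ie^{i^2/(2n)}\le\cosh\pi\ell. \tag{2.5}
$$

To find chains, let $n\le cN$, $\eta_0=\frac12\log(1+1/c_0)$ and $j=c_0(n+1)/\eta_0$. Suppose $\Sigma$ is $(c_0/j)$-dense in $[x,e^{\eta_0}x(1+n^2/\ell^2)]$. Starting from $x$ and choosing each node as small as possible gives an $\ell$-chain with

$$
x(1+i^2/\ell^2)\le x_i\le e^{\eta_0}x(1+i^2/\ell^2). \tag{2.6}
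$$

Set $\ell=L/10$. The interval (2.3) is long enough when $n^2/\ell^2\le(N/j)^\sigma/(4c_0)$, and this holds for every $n\le cK$. Together with (2.5), this proves the last assertion.

*Large $b$.* Take a chain in (2.3) with $n=\lfloor c\min\{K,L\sqrt b\}\rfloor$, and put

$$
\rho=\frac{b}{ec_0(1+n^2/\ell^2)}.
$$

There is a constant $b_0\ge1$ such that $\rho\ge50$ whenever $b\ge b_0$. For such $b$, let $\ell'=(n+1)\log(\rho-1)/\pi$. Then $\ell'\gtrsim L'$. Indeed, if $b\le a$ then $n+1\gtrsim L\sqrt b$, and otherwise $n+1\gtrsim K$ and $\rho\gtrsim b/a$.

For $n'=\lfloor c\min\{N,K'\}\rfloor$, the quantity $1+n'^2/\ell'^2$ is a small multiple of $(N/(n'+1))^{1+\sigma}$. Thus (2.4) contains an $\ell'$-chain $x'_0,\dots,x'_{n'}$, with $x'_m\ge b(1+m^2/\ell'^2)$.

We use the union of the two chains. The lower nodes multiply the weight of each upper node by at most $(\rho-1)^{-n-1}=e^{-\pi\ell'}$. By (2.5), the upper weights then sum to at most 1.

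The upper nodes multiply the weight of $x_i$ by at most $\exp(2x_i\sum_m1/x'_m)$. By (2.6),

$$
2x_i\sum_m\frac1{x'_m}\le\frac{2+\pi\ell'}{\rho}\cdot\frac{\ell^2+i^2}{\ell^2+n^2}
\le\frac{n+1}4\cdot\frac{\ell^2+i^2}{\ell^2+n^2}\le\frac14+\frac\ell8+\frac{i^2}{2n}.
$$

The Gaussian factor in (2.5) absorbs the last term. The total weight is therefore at most $1+e^{1/4+\ell/8}\cosh\pi\ell\le e^L/2$. Choosing the larger of this set and the chain of length $\asymp K$ proves the theorem for $b\ge b_0$.

*The case $b<b_0$.* Put $n=\lfloor c\min\{N,K'\}\rfloor$. If $n<L$, the chain of length $\asymp K$ suffices. Otherwise $n\ge\ell$ and $n^{3+\sigma}\le c^{3+\sigma}bL^2N^{1+\sigma}$. Hence (2.4) contains an $\ell$-chain with $n+1$ nodes, and (2.5) applies. ∎

## 3. BFBt preconditioning of the nonsymmetric scheme

### 3.1 The discretization

The Stokes region is $(0,1)^2$ and the Darcy region is $(0,1)\times(-1,0)$. Each has $N\times N$ cells, with the usual five-point stencils. Write $(u,v)$ and $p$ for the Stokes velocity and pressure, and $\varphi$ for the Darcy pressure. The interface conditions of [14], as given in [10, (9)–(11)], are

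$$
v_0=-\kappa\frac{\varphi_+-\varphi_-}{h},\qquad
p_+-\varphi_-=2\nu\frac{v_1-v_0}{h},\qquad
\alpha\frac{u_++u_-}{2}=\nu\frac{u_+-u_-+\delta_xv_0}{h}.
$$

The subscripts $\pm$ indicate values half a cell above and below the interface, $\delta$ denotes an undivided difference, and $\alpha\ge0$. The ghost values $\varphi_+$ and $u_-$ are eliminated. Put $\theta=\alpha h/(2\nu+\alpha h)\in[0,1)$.

The top is a no-slip wall and $\varphi$ is prescribed at the bottom, with ghost values obtained by odd reflection. On the sides we impose $u=0$ and, by even reflection, $\partial_xv=\partial_x\varphi=0$.

Expand $u$ in $\sin k\pi x$ and the other unknowns in $\cos k\pi x$. This orthogonal transformation splits all our matrices into modes $k=0,\dots,N-1$. Set

$$
s=2\sin\frac{k\pi}{2N}=2\sinh\frac\gamma2,\qquad r=e^{-\gamma}.
$$

Then $s=(1-r)/\sqrt r$, $\ 1/6<r\le1$, and $1.7k\le N\gamma\le\pi k$.

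In one mode the velocity $\mathbf u$ consists of $u_1,\dots,u_N$ and $v_0,\dots,v_{N-1}$, with $v_N=0$. For $k=0$ there is no $u$. Its divergence and curl are

$$
q_j=su_j+v_j-v_{j-1}\quad(1\le j\le N),\qquad \omega_j=u_j-u_{j+1}-sv_j\quad(1\le j<N).
$$

Comparing rows shows that $(h^2/\nu)S_1$ represents the following form, in which $\tilde{\mathbf u}$ is the test vector:

$$
\begin{aligned}
\mathcal E(\mathbf u,\tilde{\mathbf u})={}&q^T\tilde q+\omega^T\tilde\omega+2u_N\tilde u_N+2s(v_0\tilde u_1+u_1\tilde v_0)\\
&+\theta(2u_1-sv_0)\tilde u_1-q_1\tilde v_0+Tv_0\tilde v_0 .
\end{aligned}\tag{3.1}
$$

The last term comes from $BA^{-1}B^T$. Solving the Darcy recurrence gives $T=b(N-\frac12)$ for $k=0$, and otherwise

$$
T=(1-r)t,\qquad t=\frac b{s^2}\cdot\frac{1-r^{2N-1}}{1+r^{2N}}.
$$

Summation by parts gives an identity that we shall use twice:

$$
2\|q\|^2+\|\omega\|^2+4su_1v_0=2s^2\|u\|^2+2\|\delta v\|^2+\sum_{j=1}^{N-1}(u_{j+1}-u_j-sv_j)^2. \tag{3.2}
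$$

The matrix $(h^2/\nu)S_1$ is block triangular with respect to $(u,v)$, with an off-diagonal block of norm $O(1)$. After its interface rows are halved, its diagonal blocks are symmetric with eigenvalues $\gtrsim N^{-2}$; compare [10, Lemma 3.1]. Thus $\|S_1^{-1}\|\le N^{O(1)}/\nu$.

### 3.2 Eigenvalue analysis

Write $\widehat S_2^{-1}=\nu X$ and $W=\widehat S_2^{-1}S_2$. Let $\sigma=1$ for (1.1) and $\sigma=0$ for (1.2).

In mode $k$, the matrix $H=h^2CC^T$ is $\operatorname{tridiag}(-1,2+s^2,-1)$, with last diagonal entry $1+s^2$. Put $f=H^{-1}e_1$ and $w=H^{-1}e_N$. For $k\ge1$,

$$
f=\frac{\sqrt r\,(z^++r^Nz^-)}{1+r^{2N+1}},\qquad
w=\frac{z^--r^{N+1}z^+}{s(1+r^{2N+1})}, \tag{3.3}
$$

where $z_j^+=r^{j-1/2}$ and $z_j^-=r^{N-j+1/2}$. Let $\mathcal H_k=\operatorname{span}\{f,w\}=\operatorname{span}\{z^+,z^-\}$. For $k=0$, the vector $f$ consists of ones, and we let $\mathcal H_0=\operatorname{span}\{f\}$.

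The velocity of least Euclidean norm with divergence $q$ has $\omega=0$, $v_0=-f^Tq$, $u_1=sf^Tq$ and $u_N=sw^Tq$. Formula (1.1) evaluates (3.1) on these velocities, while (1.2) can be read off directly. Therefore

$$
X=\begin{cases}I+2s^2ww^T+\big(T-(4-3\theta)s^2\big)ff^T+fe_1^T,&\sigma=1,\\[2pt] I+\frac b3ff^T,&\sigma=0.\end{cases}\tag{3.4}
$$

For $k\ge1$ define

$$
\begin{aligned}
X_{\rm w}&=1+\frac{2r}{1-r^2},&X_\Gamma&=1+r+\frac{tr^2-(4-3\theta)r(1-r)}{1+r}&&(\sigma=1),\\
X_{\rm w}&=1,&X_\Gamma&=1+\frac{br^2}{3(1-r^2)}&&(\sigma=0).
\end{aligned}
$$

With $\beta=2\theta r/(1-r)$ and $\Delta=(1-r)(2-\theta)+(1+r)(2+\beta+t)+r\beta t$, define also

$$
Y_{\rm w}=1+\frac{2r}{1+r^2},\qquad Y_\Gamma=\frac{(1+r)(1+\beta)(2+t)}{\Delta}.
$$

We have $\Delta\asymp(1+\beta)(1+t)$, so $Y_\Gamma\asymp1$. For $\sigma=1$, we have $(1+r)X_\Gamma\ge\frac45+tr^2$. Hence

$$
\mu_{\rm w}:=\frac{X_{\rm w}}{Y_{\rm w}}\asymp\Big(\frac Nk\Big)^\sigma,\qquad
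\mu_\Gamma:=\frac{X_\Gamma}{Y_\Gamma}\asymp1+b\Big(\frac Nk\Big)^{1+\sigma}. \tag{3.5}
$$

When $k$ increases by one, each of $r$, $1-r$, $\beta$ and $t$ changes by a factor $1+O(1/k)$. The same is therefore true of $\mu_{\rm w}$ and $\mu_\Gamma$.

**Theorem 3.1.** *There are absolute constants $k_0$ and $N_0$ such that the following holds for $N\ge N_0$, $\nu,\kappa>0$ and $\alpha\ge0$. The matrices $S_2$ and $X$ are nonsingular, and in mode $k$ the range of $W-I$ lies in $\mathcal H_k$. The restriction $W_k$ of $W$ to $\mathcal H_k$ satisfies:*

- *for $k\ge k_0$, its eigenvalues are $\mu_{\rm w}(1+O(e^{-k}))$ and $\mu_\Gamma(1+O(e^{-k}))$, where the errors may be complex;*
- *for $k<k_0$, $\|W_k^{-1}\|\le\Lambda^{O(1)}$.*

*Proof.* The relation $q=\nu S_2p$ means that some $\mathbf u$ with divergence $q$ satisfies $\mathcal E(\mathbf u,\tilde{\mathbf u})=p^T\tilde q$ for all $\tilde{\mathbf u}$. Once $S_2$ is known to be nonsingular we write $p=Yq$, so that $W=XY^{-1}$.

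*The invariant subspace.* Let $k\ge1$. Put $z=p-q$, $\omega_0=-(2-\theta)sv_0-2\theta u_1$ and $\omega_N=2u_N$. The equations become

$$
z_{j+1}-z_j=s\omega_j\quad(1\le j<N),\qquad \omega_j-\omega_{j-1}=sz_j\quad(1\le j\le N),
$$

together with

$$
2su_1+Tv_0=q_1-z_1. \tag{3.6}
$$

The recurrences have the general solution $z=\zeta_+z^++\zeta_-z^-$, $\omega=\zeta_+\omega^++\zeta_-\omega^-$, where $\omega_j^+=-r^j$ and $\omega_j^-=r^{N-j}$. Thus $p-q\in\mathcal H_k$. By (3.4), $(W-I)p=Xq-p\in\mathcal H_k$.

*The modes $k\ge k_0$.* Summation by parts gives

$$
\sum_{j=1}^Nz_j^\pm q_j-\sum_{j=1}^{N-1}\omega_j^\pm\omega_j=-\omega_0^\pm u_1-z_1^\pm v_0+\omega_N^\pm u_N. \tag{3.7}
$$

Take $q=q_+z^++q_-z^-$, and set $U=(1-r)u_1/r$, $V=sv_0$ and $U'=(1-r)u_N/r$. Collect (3.7) multiplied by $(1-r^2)/r$, the definitions of $\omega_0$ and $\omega_N$, and (3.6) divided by $\sqrt r$. Up to errors $O((1+N\gamma)r^N)=O(e^{-k})$ in the coefficients, these five equations are

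$$
\begin{bmatrix}1+r&-1-r&r\\ \beta&2-\theta&-1\\2&t&1\end{bmatrix}
\begin{bmatrix}U\\V\\ \zeta_+\end{bmatrix}=\begin{bmatrix}q_+\\0\\q_+\end{bmatrix},\qquad
\begin{bmatrix}1+r&r\\ \frac{2r}{1-r}&-1\end{bmatrix}
\begin{bmatrix}U'\\ \zeta_-\end{bmatrix}=\begin{bmatrix}q_-\\0\end{bmatrix}. \tag{3.8}
$$

The first matrix has determinant $\Delta$ and cofactors $O(\Delta)$. Its inverse is uniformly bounded, as is that of the second matrix. For large $k_0$ the exact system is therefore uniquely solvable. In particular $q=0$ forces $p=0$, so $S_2$ is nonsingular in this mode. Cramer's rule gives

$$
Y|_{\mathcal H_k}=\operatorname{diag}(Y_\Gamma,Y_{\rm w})+O(e^{-k}) \tag{3.9}
$$

in the basis $z^+,z^-$. By (3.3), the same holds in the basis $f/\|f\|,\,w/\|w\|$, which is orthonormal up to $O(e^{-k})$.

Up to relative errors $O(e^{-k})$, we have $f_1=r$, $\|f\|^2=r^2/(1-r^2)$ and $s^2\|w\|^2=r/(1-r^2)$. Moreover $w_1\|f\|/\|w\|=O(e^{-k})$. In the latter basis, (3.4) thus gives $X|_{\mathcal H_k}=\operatorname{diag}(X_\Gamma,X_{\rm w})(I+O(e^{-k}))$. Consequently

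$$
W_k=\operatorname{diag}(\mu_\Gamma,\mu_{\rm w})\big(I+O(e^{-k})\big),
$$

and Gershgorin's theorem proves the first assertion.

*The modes $1\le k<k_0$.* Here $s^2N\le1/8$ if $N_0$ is large. If $q=0$, then $v_0=s\sum u_j$, and (3.2) gives

$$
\mathcal E(\mathbf u,\mathbf u)\ge4s^2\|u\|^2-s^2v_0^2/8\ge3s^2\|u\|^2\ge N^{-O(1)}\|\mathbf u\|^2.
$$

The form is thus coercive on the kernel of the divergence, and it is bounded by $\Lambda^{O(1)}$. Hence $Y$ exists and $\|Y\|\le\Lambda^{O(1)}$.

For $\sigma=0$ we have $X\succeq I$. For $\sigma=1$, the symmetric matrix $X_s=X-fe_1^T$ satisfies $X_s\succeq\frac12I$, because $\|f\|^2\le N$. Taking determinants on $\mathcal H_k$ gives

$$
\det X=\det X_s+f_1+2s^2\sum_jw_j(f_1w_j-w_1f_j)\ge\tfrac14,
$$

since $f$ is positive and decreasing and $w$ is positive and increasing. As $\|X\|\le\Lambda^{O(1)}$, the second assertion follows.

*The mode $k=0$.* The divergence is square, so (1.1) is exact and $Y=I+Tff^T+fe_1^T$. For $\sigma=0$ we obtain $W_0=(1+bN/3)/(2+TN)\gtrsim1/N$. ∎

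**Remark 3.2.** The eigenvalue 1 of $W$ has multiplicity at least $(N-1)^2$, whereas the general count in [9] gives $N$. The bound $\mu\ge1$ from the symmetric theory fails here. For $\sigma=1$, $\theta=0$, $r=1/3$ and $t=1/2$, we find $\mu_\Gamma=119/120$. Eigenvalues approach this value as $h\to0$ with $\alpha=\nu$ and $\nu\kappa=3h^2/2$.

### 3.3 Convergence of GMRES

Consider unrestarted GMRES applied to $\mathcal T=\widehat{\mathcal M}_{LT}^{-1}\mathcal K$. Let $\operatorname{it}(L)$ be the least number of steps that reduces the Euclidean norm of every initial residual by the factor $e^{-L}$.

**Theorem 3.3.** *In the setting of Section 3.1, for all sufficiently large $N$ and uniformly in $\nu,\kappa>0$, $\alpha\ge0$ and $L\ge2$,*

$$
\Phi_\sigma(L)\lesssim\operatorname{it}(L)\lesssim\Phi_\sigma(L+\log\Lambda).
$$

*In particular, $\operatorname{it}(L)\asymp\Phi_\sigma(L)$ when $e^{-L}\le1/\Lambda$. For the choice $\widehat S_2^{-1}=\nu I$, we have $\operatorname{it}(L)\lesssim L+\log\Lambda$.*

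*Proof.* Block elimination gives

$$
\mathcal T=\begin{bmatrix}I&A^{-1}B^T&0\\0&I&-S_1^{-1}C^T\\0&0&W\end{bmatrix},\qquad\|\mathcal T\|\le\Lambda^{O(1)}.
$$

*The lower bound.* For $k\ge k_0$, select the eigenvalue near $\mu_{\rm w}$ if $k$ is even, and the one near $\mu_\Gamma$ if $k$ is odd. Let $\Sigma$ be the set of their moduli. In either family, successive logarithms differ by $O(1/j)$ when $k\ge j$.

By (3.5), this gives the density required in (2.4), and in (2.3) when $\sigma=1$. When $\sigma=0$, the values $\mu_{\rm w}=(1+r^2)/(1+r)^2$ for $N/2\le k<N$ pass through $[0.68,0.74]$ in steps $O(1/N)$. This again gives (2.3).

Theorem 2.2 supplies $\gtrsim\Phi_\sigma(L)$ eigenvalues $\mu_i$, and they belong to different modes. In each of these modes choose a real unit vector $g_i$ whose inner product with a unit left eigenvector of $\mathcal T$ for $\mu_i$ has modulus at least $1/\sqrt2$. Then $\|P(\mathcal T)g_i\|\ge|P(\mu_i)|/\sqrt2$ for every polynomial $P$.

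Take the initial residual $\sum\sqrt{\lambda_i}\,g_i$. The modes are orthogonal, so (2.2) shows that the relative residual is at least $\sqrt2\,e^{-L}$ while the number of steps is less than the number of nodes.

*The upper bound.* Only the last block column of $(\mathcal T-I)^2$ is nonzero. By Theorem 3.1, every polynomial $Q$ therefore satisfies

$$
\|(I-\mathcal T)^3Q(\mathcal T)\|\le\Lambda^{O(1)}\max_k\|Q(W_k)\|. \tag{3.10}
$$

In particular GMRES terminates within $2N+2$ steps.

Choose $k_1\asymp\log\Lambda$, with $k_1\ge k_0$, so that the eigenvalues of $W_k$ have imaginary parts of modulus at most $N^{-2}/4$ for $k\ge k_1$. Let $L_1\ge4k_1$ be a large constant multiple of $L+\log\Lambda$. By finite termination, we may assume $\Phi_\sigma(L_1)<N$.

By (3.5), the eigenvalues with $k\ge k_1$ satisfy (2.1). Let $P$ and $J$ be given by Theorem 2.1 with $L_1$ in place of $L$, and put

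$$
Q(x)=P(x)\prod_{k<k_1}\det(I-xW_k^{-1}).
$$

On $J$, the product is at most $\Lambda^{O(1)}(ec_0x)^{2k_1}$ in modulus, by Theorem 3.1. Hence $|Q|\le\Lambda^{O(1)}e^{-L_1/2}$ on $J$, and $\deg Q\lesssim\Phi_\sigma(L_1)<N$. By Bernstein's lemma on polynomial growth in ellipses, this bound persists, up to a constant, within distance $N^{-2}$ of $J$.

We have $Q(W_k)=0$ if $k<k_1$, or if both eigenvalues have real part outside $J$. Otherwise call the eigenvalues $\mu,\mu'$, with $\operatorname{Re}\mu\in J$, and write

$$
Q(W_k)=Q(\mu)I+Q[\mu,\mu'](W_k-\mu I).
$$

Both $Q(\mu)$ and $Q(\mu')$ obey the preceding bound. The divided difference loses at most a factor $O(N^2)$. This is immediate if $|\mu-\mu'|\ge N^{-2}/4$, and follows from Cauchy's estimate otherwise. Thus (3.10) is at most $\Lambda^{O(1)}e^{-L_1/2}\le e^{-L}$.

Finally, the proof of Theorem 3.1 also applies to $X=I$, and gives eigenvalues of order one for $k\ge k_0$. We can then use Theorem 2.1 with $\sigma=b=0$. ∎

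**Remark 3.4.** We always have $\Phi_0\le\Phi_1$. To see this, assume $\Phi_1<N$, take $K$ and $a$ for $\sigma=1$, and put $y=\log(1+\sqrt{b/a})$. Then $\Phi_1=K+K\sqrt{ay}$ and $y\le a$. Since $\log(1+\sqrt b)\le\sqrt a\,y$, we get $\Phi_0\le K+K(\sqrt a\,y)^{2/3}\le\Phi_1$. The reason is visible in (3.4): the simplification discards the wall term $2s^2ww^T$, whose counterpart in $Y$ is bounded.

## 4. Application: no-slip side walls

No-slip sides couple the Fourier modes. Theorem 2.2 needs only bounds on spectral gaps, however, and for a symmetric problem these follow from approximate eigenvectors.

Keep $A$, $B$ and $C$ as in Section 3.1. Let $(h^2/\nu)D$ be the matrix of the stress form

$$
2\|\delta_xu\|^2+2\|\delta_yv\|^2+\|\delta_yu+\delta_xv\|^2+\tfrac\theta2\|2u_++\delta_xv_0\|^2+2\|u\|_{\rm top}^2+2\|v\|_{\rm sides}^2. \tag{4.1}
$$

The first two sums run over cells, the third over interior vertices, and the fourth over the interior vertices of the interface. The last two run over the tangential unknowns half a cell from the walls, excluding those on the interface.

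**Theorem 4.1.** *Let $N$ be sufficiently large, and apply conjugate gradients to $S_2$, with $D$ given by (4.1) and the preconditioner (1.1). The worst-case number of steps needed to reduce the energy norm of the error by $e^{-L}$ is $\asymp\Phi_1(L)$, uniformly in $\nu,\kappa>0$, $\alpha\ge0$ and $L\ge2$.*

*For the MAC Stokes problem in the unit square, with $S_1$ replaced by the Dirichlet vector Laplacian and pressures of zero mean, the corresponding number is $\asymp\min\{N,N^{1/3}L^{2/3}\}$.*

*Proof.* Define $X$ and $Y$ as before, and let $X^0,Y^0$ be the matrices obtained when the last term of (4.1) is omitted. The number $q^TYq$ is the least energy of a velocity with divergence $q$. Hence

$$
X\succeq Y\succeq Y^0\succeq I,\qquad G:=X-X^0\succeq0.
$$

We use the inf-sup stability of the MAC scheme on a square [13]: every zero-mean $q$ is the divergence of a velocity with homogeneous Dirichlet conditions on all four sides and discrete Dirichlet energy $O(\|q\|^2)$. Such a velocity has $v_0=0$, so

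$$
q^TYq\lesssim\|q\|^2\qquad\text{if $q$ has zero mean.} \tag{4.2}
$$

*The separable part.* By (3.2), the energy in mode $k$ without the side term is

$$
\mathcal E_k=2\|q\|^2+\|\omega\|^2+4su_1v_0+2u_N^2+\tfrac\theta2(2u_1-sv_0)^2+Tv_0^2.
$$

Therefore

$$
X^0=2I+2s^2ww^T+\big(T-(4-\tfrac92\theta)s^2\big)ff^T. \tag{4.3}
$$

The derivation of (3.8) is unchanged if we put $z=p-2q$, except that the third equation becomes $(2-\theta)U+t'V+\zeta_+=0$, with $t'=t+\theta(1-r)/(2r)$. The determinant is now

$$
\Delta'=(2-\theta)(2+r\theta)+(1+r)(\beta+t')+r\beta t'\asymp(1+\beta)(1+t').
$$

Thus (3.9) holds for $Y^0$, and the four symbols become

$$
\begin{aligned}
X_{\rm w}&=2+\frac{2r}{1-r^2},&X_\Gamma&=2+\frac{tr^2-(4-\frac92\theta)r(1-r)}{1+r},\\
Y_{\rm w}&=2+\frac{2r}{1+r^2},&Y_\Gamma&=2+\frac{\beta t'-(2-\theta)^2}{\Delta'}.
\end{aligned}
$$

The ratios $\mu_{\rm w}$ and $\mu_\Gamma$ still satisfy (3.5) with $\sigma=1$, and still change by factors $1+O(1/k)$. Each of $X^0-Y^0$, $G$ and $Y-Y^0$ has rank at most $2N$, so the iteration terminates in $O(N)$ steps.

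*Counting eigenvalues.* To estimate $G$, diagonalize the vertical part of $h^2CC^T$. Its eigenvalues are $\hat s_l^2\asymp(l/N)^2$ for $1\le l\le N$. The contribution of one side wall is bounded by a direct sum of rank-one matrices. The $l$th has norm at most

$$
\frac{4\hat s_l^2}{N}\sum_{k=0}^{N-1}(s_k^2+\hat s_l^2)^{-2}\lesssim\frac Nl,
$$

where $s_k$ is the value of $s$ in mode $k$. In (4.3), the wall term has norm $O(N/k)$ and $s^2ff^T$ is bounded. The direct sum $G_\Gamma$ of the terms $Tff^T$ has rank $N$, with nonzero eigenvalues $\asymp b(N/k)^2$ for $k\ge1$.

Let $n(x)$ count the eigenvalues of the pencil $(X,Y)$ above $x$. Since $Y\succeq I$, Weyl's inequalities give, for $x$ above an absolute constant,

$$
n(x)\lesssim1+N/x+N\sqrt{b/x},\qquad n(x)\le N+O(N/x).
$$

The vectors $f$ in modes $1,\dots,N-1$ span a space of zero-mean pressures. From $X\succeq G_\Gamma$ and (4.2), at least $N-1$ eigenvalues are $\gtrsim b$. This proves both parts of (2.1). Theorem 2.1 and finite termination give the upper bound.

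*Approximate eigenvectors.* Let $k_0\le k\le N/2$. Take $\mu=\mu_{\rm w}$ and a unit vector $g\in\mathcal H_k$ orthogonal to $f$. If $bN\ge1$, we also consider $\mu=\mu_\Gamma$ with $g$ orthogonal to $w$. Define $g'$ likewise in mode $k+2$. These vectors are within $O(e^{-k})$ of the normalized vectors $z^\mp$, so suitable signs give $\|g-g'\|\lesssim1/k$. Put

$$
\chi_k(i)=\frac{\cos\big(k\pi(i-\frac12)/N\big)}{\cos(k\pi/2N)},\qquad q=\chi_k\otimes g-\chi_{k+2}\otimes g'.
$$

Then $\|q\|^2\asymp N$, and $\chi_k=\chi_{k+2}$ in the first and last columns of cells. We claim that

$$
\|(X^0-\mu Y^0)q\|\lesssim\frac\mu k\|q\|,\qquad
q^TGq\lesssim\frac\mu{k^2}\|q\|^2,\qquad
q^T(Y-Y^0)q\lesssim\frac{\|q\|^2}{k^2}. \tag{4.4}
$$

The first estimate follows from (4.3), (3.9) and the slow variation of $\mu$.

For the second, the least-norm velocity has side values $\pm\delta(H_k^{-1}g-H_{k+2}^{-1}g')$. We have $\|\delta H_k^{-1}\|\le1/s$ and $\|H_k^{-1}\|\le1/s^2$, so the resolvent identity bounds their norm by $O(1/(ks))$. Hence $q^TGq\lesssim Nk^{-4}\|q\|^2$. This suffices, since $\mu\gtrsim N/k^2$ in both cases.

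For the third we need the Korn inequality

$$
\Theta:=\|\delta u\|^2+s^2\|v\|^2\lesssim\mathcal E_k. \tag{4.5}
$$

Adding the two expressions for $\mathcal E_k$ furnished by (3.2), and using $s^2v_0^2\le2s^2v_1^2+8\|\delta v\|^2$, gives $\Theta\lesssim\mathcal E_k+s|u_1v_0|$. Also $u_1^2\le u_N^2+2\|u\|\|\delta u\|$ and $v_0^2\le2\|v\|\|\delta v\|$. Thus $s|u_1v_0|\lesssim\mathcal E_k+\sqrt{\mathcal E_k\Theta}$, which proves (4.5).

Now use $(su,v)$ as coordinates, so that the divergence does not depend on $k$. By (3.2) and (4.5), $|\mathcal E_{k+2}-\mathcal E_k|\lesssim\mathcal E_k/k$ as quadratic forms. Let $\mathbf u$ and $\mathbf u-\mathbf e$ minimize $\mathcal E_k$ and $\mathcal E_{k+2}$, respectively, subject to divergence $g$. Their orthogonality relations give

$$
\mathcal E_{k+2}(\mathbf e,\mathbf e)=(\mathcal E_{k+2}-\mathcal E_k)(\mathbf u,\mathbf e).
$$

Since $\mathcal E_k(\mathbf u,\mathbf u)\lesssim1$, the energy of $\mathbf u$ in mode $k+2$ exceeds the minimum by $O(k^{-2})$.

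Place this same $\mathbf u$ in both modes, with the normalizations of $\chi_k$ and $\chi_{k+2}$, and subtract. The resulting velocity has divergence $\bar q=(\chi_k-\chi_{k+2})\otimes g$, and its side term in (4.1) vanishes. Therefore $\bar q^T(Y-Y^0)\bar q\lesssim N/k^2$. By (4.2), $q-\bar q$ satisfies the same bound. This proves (4.4).

*The lower bound.* Apply the Cauchy–Schwarz inequality to the three terms in

$$
X-\mu Y=(X^0-\mu Y^0)+G-\mu(Y-Y^0).
$$

By (4.4), every $\tilde q$ satisfies

$$
|\tilde q^T(X-\mu Y)q|\lesssim k^{-1}\|\tilde q\|_{X+\mu Y}\|q\|_{X+\mu Y}.
$$

The spectral theorem then gives an eigenvalue $\mu'$ of $(X,Y)$ with $|\mu'-\mu|/(\mu'+\mu)\lesssim1/k$. The spectrum is thus dense in (2.3) as required, and also in (2.4) if $bN\ge1$. If $bN<1$, then $K'\le N^{1/4}L^{1/2}\le K$, so (2.3) suffices.

Eigenvectors of $W$ for distinct eigenvalues are orthogonal in the energy inner product. Theorem 2.2 and (2.2) therefore give the lower bound.

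*The Stokes problem.* Here $v_0=0$, both end diagonal entries of $H$ equal $1+s^2$, and

$$
\mathcal E_k=\|q\|^2+\|\omega\|^2+2u_1^2+2u_N^2,\qquad X^0=I+2s^2(ww^T+ff^T).
$$

The vector $f$ is now the mirror image of $w$. Both ends obey the second system in (3.8), so both symbols equal $\mu_{\rm w}$ of Section 3.2 with $\sigma=1$. The mode $k=0$ has $X^0=Y^0=I$, and the constant vertical mode contributes nothing to $G$. Inequality (4.5) is immediate, because $\mathcal E_k$ is the Dirichlet energy. The preceding argument, with $G_\Gamma$ omitted and only $\mu=\mu_{\rm w}$ used, gives (2.1) and (2.3) with $b=0$. ∎

## 5. Concluding remarks

On these problems BFBt overestimates $S_2^{-1}$ in mode $k$ by factors of order $N/k$ at a no-slip wall and $1+(\nu\kappa k^2)^{-1}$ at the interface. The spacing of these two families, together with their interaction, determines the worst-case iteration count. Formula (1.2) removes the first family and weakens the second. In the setting of Section 3, keeping only $\nu I$ removes both.

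Our theorems do not cover the exact configuration of the experiments in [9]. Those use the nonsymmetric scheme with an inexact $S_1$, restarts and a particular right-hand side, and the formulation in [10] has Dirichlet conditions on all outer sides. We have not run numerical experiments. Extending Theorem 3.3 to no-slip sides remains open, because the argument of Section 4 relies on symmetry to turn approximate eigenvectors into nearby eigenvalues.

## References

1. O. Axelsson and G. Lindskog, On the rate of convergence of the preconditioned conjugate gradient method, *Numer. Math.* 48 (1986).
2. B. Beckermann and A. B. J. Kuijlaars, Superlinear convergence of conjugate gradients, *SIAM J. Numer. Anal.* 39 (2001).
3. W. M. Boon, T. Koch, M. Kuchta and K.-A. Mardal, Robust monolithic solvers for the Stokes–Darcy problem with the Darcy equation in primal form, *SIAM J. Sci. Comput.* 44 (2022).
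4. D. Braess and P. Peisker, On the numerical solution of the biharmonic equation and the role of squaring matrices for preconditioning, *IMA J. Numer. Anal.* 6 (1986).
5. Z. Chao and T. Li, An efficient coupled block preconditioner for the Marker-and-Cell discretization of the Stokes–Darcy equations, arXiv:2610.34692.
6. H. C. Elman, Preconditioning for the steady-state Navier–Stokes equations with low viscosity, *SIAM J. Sci. Comput.* 20 (1999).
7. H. C. Elman and R. S. Tuminaro, Boundary conditions in approximate commutator preconditioners for the Navier–Stokes equations, *Electron. Trans. Numer. Anal.* 35 (2009).
8. A. Greenbaum, Comparison of splittings used with the conjugate gradient algorithm, *Numer. Math.* 33 (1979).
9. C. Greif, A BFBt preconditioner for double saddle-point systems, arXiv:2601.18520.
10. C. Greif and Y. He, Block preconditioners for the Marker-and-Cell discretization of the Stokes–Darcy equations, *SIAM J. Matrix Anal. Appl.* 44 (2023); numbering as in arXiv:2208.12357.
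11. V. Pimanov, E. Muravleva, I. Oseledets and O. Iliev, On the structure of the Schur complement matrix for the Stokes equation, preprint (2023).
12. J. Rudi, G. Stadler and O. Ghattas, Weighted BFBT preconditioner for Stokes flow problems with highly heterogeneous viscosity, *SIAM J. Sci. Comput.* 39 (2017).
13. D. Shin and J. C. Strikwerda, Inf-sup conditions for finite-difference approximations of the Stokes equations, *J. Austral. Math. Soc. Ser. B* 39 (1997).
14. M.-C. Shiue, K. C. Ong and M.-C. Lai, Convergence of the MAC scheme for the Stokes/Darcy coupling problem, *J. Sci. Comput.* 76 (2018).
15. M. Velikanov and D. Yarotsky, Tight convergence rate bounds for optimization under power law spectral conditions, arXiv:2202.00992.
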